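# Root-n normality from cube-root estimators: projection extensions for smoothly distributed matrix data with at least three columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The column extension of a multivariate estimator is its average over projections of matrix-valued data. Its existing limit theory requires the parent estimator to be root-n consistent. We show that the averaging itself can produce this rate. Let the matrices have fixed size and $q\ge3$ columns, and let their law be a Gaussian location-scale mixture whose scale has all negative moments. Under identifiability and tail conditions, the extensions of the minimum volume ellipsoid and of least median of squares are root-n asymptotically normal, although these parents have cube-root rates. The same holds for location and regression M-estimators with bounded, possibly discontinuous criteria that form a VC class and are Hölder continuous in mean square. With two columns, the root-n rate fails in mean square for the ellipsoid. At the matrix normal model with known column covariance, we also show that the extension multiplies the relative excess variance of every unbiased affine equivariant scatter estimator with finite variance by at most $3/(q+2)$, in finite samples.

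**KEYWORDS**

bias, cube root asymptotics, efficiency, limiting normality, matrix-valued data, robustness

## 1 | INTRODUCTION

### 1.1 | Main idea behind the rate improvement

Let $X_1,\dots,X_n$ be a sample of $p\times q$ matrices. Virta et al. (2025) proposed to apply a $p$-variate *parent* estimator to the projected sample $X_1u,\dots,X_nu$ and to average the result over unit vectors $u$. They proved that this *column extension* inherits consistency and limiting normality from its parent. They also observed that it is often more efficient than one would expect of a heuristic construction. The purpose of this work is to explain this gain and to find out how large it can be.

The hardest cases are parents that have no root-n limit to pass on. Familiar examples are the mode estimator of Chernoff (1964), the maximum score estimator (Manski, 1975), least median of squares (LMS; Rousseeuw, 1984) and the minimum volume ellipsoid (MVE; Rousseeuw, 1985). They converge at the rate $n^{-1/3}$ to non-normal limits (Davies, 1992; Kim & Pollard, 1990).

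Such estimators have been averaged before, over resamples (Bühlmann & Yu, 2002) or over disjoint subsamples. The second approach reaches errors of order nearly $n^{-5/14}$ for general cube-root M-estimators (Shi et al., 2018), and $n^{-3/8}$ for inverse isotonic regression (Banerjee et al., 2019). Its rate is limited by the bias of an estimate computed from a small subsample. Faster rates have been obtained by changing the estimator, through a smoothed criterion (Horowitz, 1992) or through integration in place of optimization (Jun et al., 2011).

Projections behave differently from subsamples. Every projection uses all $n$ observations, so the bias is that of the full sample. At the same time, two projections are conditionally independent once a suitable common part of the data is fixed. The irregular fluctuations of the parent therefore cancel, and what remains is a conditional bias. We show that this bias is small enough to give a root-n limit.

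Two earlier ideas are close to this one. The orthomedian of Grübel (1996) averages a regular parent, the median, over directions. Partial means of kernel estimators gain speed through integration (Newey, 1994), but there the parent has a linear expansion, which our parents lack.

### 1.2 | Main result

Suppose that $q\ge3$ and that the data satisfy the smoothness, tail and identifiability conditions of Section 3. Theorem 2 states that

$$\sqrt n\,\{S^*(P_n)-S^*(P)\}=\frac1{\sqrt n}\sum_{i=1}^n\psi^*(X_i)+o_P(1),$$

where $S^*$ is the extension and $\psi^*$ is centered and square integrable. The parent may be the MVE, LMS, or a member of a large class of non-smooth M-estimators. It is used without modification, and no bandwidth is involved. The target $S^*(P)$ is the average of the projected targets. In the matrix normal model, for instance, the MVE scatter extension estimates a multiple of the row covariance matrix.

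### 1.3 | A particular example scenario

Take $p=1$, $q=3$ and $X_i\sim\mathcal N_3(\mu,I)$. For each $u$, let $S(P_{n,u})$ be the center of an interval of length $2r$ that contains the most projected observations, searched over a large compact range. This is Chernoff's estimator, and its error has order $n^{-1/3}$.

Let $\hat\mu$ be the average of $3u\,S(P_{n,u})$ over the unit sphere. By Theorem 2, $\hat\mu$ is root-n asymptotically normal around $\mu$, with

$$\psi^*(\mu+x)=\frac{3}{2\varphi(r)}\,\frac{x}{\|x\|^3}\,1\{\|x\|>r\},$$

where $\varphi$ is the standard normal density. To see the formula, note that the formal influence function of the parent consists of masses $\pm1/\{2r\varphi(r)\}$ at $\pm r$, and that $x^\top u$ is uniform on $[-\|x\|,\|x\|]$. The averaging spreads the two masses into a bounded function.

### 1.4 | Contents and the scope of the paper

Section 2 defines the estimators. Section 3 gives a finite-sample smoothing inequality and the main limit theorem. Section 4 treats efficiency and robustness, and shows that two columns do not suffice. Section 5 contains a discussion, and all proofs are in the appendices. The dimensions are fixed in the asymptotic statements, and the parents are exact optimizers.

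## 2 | METHODOLOGY

### 2.1 | Notation and definitions

Let $X,X_1,\dots,X_n$ be i.i.d. with law $P$ on $\mathbb R^{p\times q}$, $q\ge2$. The law of $Xu$ is $P_u$, and the empirical law of the $X_iu$ is $P_{n,u}$. We write $\mathcal E$ for expectation over independent uniform unit vectors $u,u',u_1,u_2,\dots$, and $\mathrm E$ for expectation over the data. For a bounded measurable weight $w$, put

$$S^*(P)=\mathcal E[w(u)S(P_u)],\qquad S_J^*(P)=\frac1J\sum_{j=1}^Jw(u_j)S(P_{u_j}).$$

For $w=1$ these are the column extension and the empirical column extension of Virta et al. (2025). Other weights cover other projection distributions and, coordinatewise, the example of Section 1.3. Optimizers and suprema are assumed to be jointly measurable.

### 2.2 | Parent estimators

The parents have the form $S(Q)=\mathcal S(\theta(Q))$. Here $\mathcal S$ is twice continuously differentiable on $\mathbb R^d$, and $\theta(\cdot)$ belongs to one of two classes.

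**Class A (M-estimators).** Split $y\in\mathbb R^p$ as $(y',y'')$, where $y''$ may be empty. Let $m:\mathbb R^p\to[0,1]$ and a matrix-valued function $D$ be measurable, and put

$$m_\theta(y)=m\big(y'-D(y'')\theta,\;y''\big).$$

Then $\theta(Q)$ maximizes $Qm_\theta$ over a compact set $\Theta\subset\mathbb R^d$. This form includes modal intervals and balls, mode regression, and maximum score with one coefficient normalized. No continuity of $m$ is required.

**Class B (minimum volume estimators).** Write $\theta=(g,v)$ and $m_\theta=1_{K_\theta}$, where

$$K_\theta=\{y:(y-\mu)^\top e^{-A}(y-\mu)\le e^{2v}\}\quad\text{or}\quad K_\theta=\{y:|y_1-g^\top z(y)|\le e^v\}.$$

In the first case (MVE), $g=(A,\mu)$ with $A$ symmetric of trace zero. In the second (LMS), $z(y)=(1,y_2,\dots,y_p)^\top$. For a fixed $\gamma\in(0,1)$, $\theta(Q)$ minimizes $v$ subject to $Q(K_\theta)\ge\gamma$. In the sample, $K_\theta$ must contain at least $h=\gamma n+O(1)$ points, and ties are broken lexicographically in $g$.

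In both classes, put $\theta_u=\theta(P_u)$ and $H(\theta,Q)=Qm_\theta$.

## 3 | ASYMPTOTIC RESULTS

We use the following conditions.

**C₁.** *Smoothness*: $X=W+\sigma Z$, where $Z$ has i.i.d. standard normal entries and is independent of $(W,\sigma)$, $\sigma>0$, and $\mathrm E\sigma^{-k}<\infty$ for all $k$.

**C₂.** *Tails*: In class A, either $D$ is bounded, or $D$ grows at most linearly and $X$ has all moments. For LMS, $X$ has all moments. Nothing is required for the MVE.

**C₃.** *Identifiability in class A*: The family $\{m_\theta\}$ is VC-subgraph and the sample maximum is attained. There are $c,C>0$ and $a\in(0,1]$ such that, for all $u$ and all $\theta\in\Theta$, the $c$-neighborhood of $\theta_u$ lies in $\Theta$ and

$$P_u(m_{\theta_u}-m_\theta)\ge c\|\theta-\theta_u\|^2,\qquad P_u(m_\theta-m_{\theta_u})^2\le C\|\theta-\theta_u\|^{2a}.$$

**C₄.** *Identifiability in class B*: For every $u$, the solution $\theta_u=(g_u,v_u)$ is unique and $\nabla_g^2H(\theta_u,P_u)$ is nonsingular.

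Put $a=1/2$ in class B, and $\alpha=1/(4-2a)$ in both classes. The usual rate bound for the parent is $n^{-\alpha}$, and $\alpha$ can be arbitrarily close to $1/4$.

Condition (C₁) holds for non-degenerate matrix normal and matrix $t$ laws. It is preserved under finite mixing and under addition of an arbitrary independent matrix. It imposes no symmetry, and it is a smoothness condition in the following sense.

**Proposition 1.** *If $X$ has a smooth density $f$ with $|\Delta^jf|\le C_jf$ for all $j\ge1$ and some constants $C_j$, then (C₁) holds.*

For $s\in(0,1]$, write $Z_i=(1-s^2)^{1/2}Z_i'+sZ_i''$ with independent standard normal matrices $Z_i',Z_i''$. Let $\mathrm E_s$ denote expectation given $\mathcal F_s$, the σ-field generated by all $(W_i,\sigma_i,Z_i')$. Thus $\mathrm E_s$ averages out a perturbation of size $s$ of every observation. Let $\nu_q$ be the law of $(1-|u^\top u'|)^{1/2}$.

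**Theorem 1.** *Assume (C₁). Let $T_u$ be any vector-valued function of $u$ and $X_1u,\dots,X_nu$ with $\mathcal E\mathrm E\|T_u\|^2<\infty$. Then, for all $n,p$ and $q\ge2$,*

$$\mathrm E\|\mathcal ET_u\|^2\le\mathcal E\int_0^1\mathrm E\|\mathrm E_sT_u\|^2\,\nu_q(ds).\tag{1}$$

*Equality holds if $X=Z$ and $T_u=T(X_1u,\dots,X_nu)$ for an even function $T$.*

The density of $|u^\top u'|$ is proportional to $(1-t^2)^{(q-3)/2}$. Hence

$$\nu_q(ds)\le C_q\,s\,ds\qquad\text{for }q\ge3.\tag{2}$$

So the parent needs to be well behaved only after perturbations that are not too small.

To describe the limit, let $\Psi=\nabla_\theta H$ in class A and $\Psi=(\nabla_gH,\,H-\gamma)$ in class B. Let $\Lambda_u=\nabla_\theta\Psi(\theta_u,P_u)$, and define

$$\ell_u(Q)=-\nabla\mathcal S(\theta_u)\Lambda_u^{-1}\Psi(\theta_u,Q),\qquad\psi_{u,\eta}(y)=\ell_u\big(\mathcal N_p(y,\eta^2I)\big).$$

For a fixed $u$, the functions $\psi_{u,\eta}$ typically diverge in $L_2$ as $\eta\to0$.

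**Theorem 2.** *Let $q\ge3$. Assume (C₁) and (C₂), together with (C₃) in class A or (C₄) in class B. Then the following hold.*

*i. The limit $\psi^*(x)=\lim_{\eta\to0}\mathcal E[w(u)\psi_{u,\eta}(xu)]$ exists in $L_2(P)$ and has mean zero.*

*ii. As $n\to\infty$,*

$$\sqrt n\,\{S^*(P_n)-S^*(P)\}=\frac1{\sqrt n}\sum_{i=1}^n\psi^*(X_i)+o_P(1)\ \xrightarrow{\mathcal D}\ \mathcal N\big(0,\mathrm{Cov}\,\psi^*(X)\big).$$

*iii. The same expansion holds for $S_J^*(P_n)-S_J^*(P)$ if $J\ge n^{1-2\alpha+c}$ for some $c>0$. It holds for $S_J^*(P_n)-S^*(P)$ if $J/n\to\infty$.*

The limit theorem of Virta et al. (2025) assumes root-n convergence for each fixed $u$, so it does not apply to cube-root parents. When $w(u)S(P_u)$ does not depend on $u$, part (iii) shows that slightly more than $n^{1/3}$ projections suffice for such parents.

The main work lies in bounding the bias of the parent for independent, non-identically distributed observations (Lemma 3). For the MVE and LMS, this also shows that the suitably truncated parent has bias $O(n^{-8/15+\epsilon})$ for every $\epsilon>0$, without any symmetry.

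## 4 | APPLICATIONS

### 4.1 | Efficiency of scatter extensions

Let $\mathcal N_{p\times q}(M_0,\Sigma_1,\Sigma_2)$ be the matrix normal law, and take $w=1$. When $\Sigma_2=I$, the extension $\mathrm{Cov}^*$ of the unbiased sample covariance matrix is the minimum variance unbiased estimator of $\Sigma_1$.

**Theorem 3.** *Let $X\sim\mathcal N_{p\times q}(M_0,\Sigma_1,I)$ and $n>p$. Let $S$ be an affine equivariant scatter estimator that has finite variance and is unbiased at normal laws. Fix a nonzero symmetric matrix $A$. Let $e$ be the efficiency of $\mathrm{tr}(AS)$ relative to $\mathrm{tr}(A\,\mathrm{Cov})$, and $e^*$ that of $\mathrm{tr}(AS^*)$ relative to $\mathrm{tr}(A\,\mathrm{Cov}^*)$. Then*

$$\frac1{e^*}-1\le\frac3{q+2}\Big(\frac1e-1\Big).$$

Every such extension is therefore nearly efficient once $q$ is large compared with $1/e$. For the MVE, $e\to0$ as $n\to\infty$, and the finer analysis of Theorem 2 is needed.

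### 4.2 | The minimum volume ellipsoid

Let $S=e^{2v}e^A/r^2$ be the MVE scatter matrix, where $r^2$ is the $\gamma$-quantile of $\chi^2_p$. To allow an unknown $\Sigma_2$, put

$$\hat S=\mathcal E\,S\big(P_{n,\hat\Sigma_2^{-1/2}u}\big).$$

Here $\hat\Sigma_2$ is positive definite and within $O_P(n^{-1/4})$ of a fixed positive multiple of $\Sigma_2$. The MVE of the first rows of the $X_i$ is one such choice. Let $\pi_k$ be the orthonormal polynomials of the gamma law with shape $p/2+2$ and scale one. With $(x)_k$ the rising factorial, define

$$\tau_{p,q}=\sum_{k=0}^\infty\frac{(3/2)_k}{(q/2+1)_k}\,\pi_k(r^2/2)^2 .$$

**Theorem 4.** *Let $X\sim\mathcal N_{p\times q}(M_0,\Sigma_1,\Sigma_2)$ be non-degenerate, with $p\ge2$.*

*i. If $q\ge3$, then $\hat S/(\det\hat S)^{1/p}$ is root-n asymptotically normal around $\Sigma_1/(\det\Sigma_1)^{1/p}$. Its asymptotic covariance is $\tau_{p,q}$ times that of the maximum likelihood estimator with known $\Sigma_2$, and*

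$$1\le\tau_{p,q}\le1+\frac5{q+2}(\tau_{p,3}-1)<\infty .$$

*ii. If $q=2$ and $X\sim\mathcal N_{p\times2}(0,I,I)$, then $n\,\mathrm E\{S^*(P_n)_{12}\}^2\to\infty$. This remains true if the parent's $(1,2)$ entry is set to zero whenever its modulus exceeds one.*

For $p=2$ and $\gamma=1/2$, the efficiency $1/\tau_{p,q}$ is about $0.58$ at $q=10$ and $0.95$ at $q=100$. The gain costs almost nothing in breakdown point.

**Proposition 2.** *Let $X$ have a density. Almost surely, the following holds under arbitrary replacement of at most $\min(n-h,\,h-p-q)$ observations. The eigenvalues of the MVE extension with $w=1$ stay bounded away from zero and infinity. The condition number of $\hat S$ stays bounded, whatever positive definite $\hat\Sigma_2$ is used.*

The choice $h=\lceil(n+p+q)/2\rceil$ thus tolerates $\lfloor(n-p-q)/2\rfloor$ outliers. The matrix MCD of Mayrhofer et al. (2025) also has breakdown point tending to $1/2$, and gains its efficiency through a reweighting step. Here the averaging alone suffices.

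## 5 | DISCUSSION

The column extension does more than preserve the properties of its parent. For the parents and laws considered here, it yields the parametric rate as soon as there are three columns. Tensor data are covered by unfolding, which usually produces many columns.

The improvement concerns the averaged target $S^*(P)$, and we claim no faster estimation of $S(P_u)$ for a single $u$ in a nonparametric model. We have not determined the exact rate for $q=2$ or the exact order of the bias in class B. Approximate optimizers would need a separate analysis.

## APPENDIX A. AUXILIARY RESULTS

Appendices A and B use the assumptions of Theorem 2, except that $q=2$ is allowed.

**Conventions.** Fix $u$, and write $Y_i=X_iu$, $Y=(Y_1,\dots,Y_n)$, $\mathbb P_n=P_{n,u}$ and $\hat\theta=\theta(\mathbb P_n)$. Given $\mathcal F_s$, the $Y_i$ are independent with normal laws $Q_i$, covariance matrices $s^2\sigma_i^2I$ and densities $f_i$. The $Q_i$ are i.i.d. with mean $P_u$, and $\bar Q=n^{-1}\sum_iQ_i=\mathrm E_s\mathbb P_n$. We write $Y^{i\to y}$ for the sample with $Y_i$ replaced by $y$.

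An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. Fix an arbitrarily small $\epsilon>0$. We write $R\preceq b$ if $\|R\|\le n^{C\epsilon}b$ w.o.p., with $C$ an absolute constant. We call $R$ *negligible* if $R\preceq n^{-k}$ for every $k$.

Bounds are uniform in $u$ and in $s\in[n^{-1/4},1]$. The variables concerned have polynomially bounded moments. Hence such bounds pass to conditional expectations, to moments and to integrals over auxiliary parameters.

**Derivatives.** A change of variables moves $\theta$ from $m_\theta$ to the density. For $\theta$ in a compact set and $j\le3$, this gives

$$\|\nabla^jH(\theta,Q_i)\|\le s^{-j}b_i .\tag{A1}$$

Here $b_i=C(1+\sigma_i^{-3})Q_i(1+\|D\|^3)$, with $D$ replaced by $z$ for LMS and omitted for the MVE. By (C₁) and (C₂), all moments of $b_i$ are uniformly bounded.

Taking $s=1$ shows that $H(\theta)=H(\theta,P_u)$ has bounded derivatives up to order three. The Marcinkiewicz–Zygmund inequality on a grid of mesh $n^{-2}$, together with (A1), gives

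$$\sup_\theta\|\nabla^jH(\theta,\bar Q)-\nabla^jH(\theta)\|\preceq n^{-1/2}s^{-j},\qquad j\le2.\tag{A2}$$

**Deviations.** Consider a uniformly bounded class of functions whose uniform $L_2$ covering numbers are polynomial. For every $\epsilon'>0$, w.o.p. and simultaneously for all its members $f$,

$$|(\mathbb P_n-P_u)f|\le n^{\epsilon'}\{(P_uf^2/n)^{1/2}+1/n\}.\tag{A3}$$

This is Talagrand's inequality applied on dyadic levels of $P_uf^2$; see Giné and Koltchinskii (2006). It applies to differences of the $m_\theta$ and to their absolute values. In class B it holds simultaneously in $u$, because the sets $\{x:xu\in K_\theta\}$ form a semialgebraic family.

In class A, (C₃) and (A3) give $\|\hat\theta-\theta_u\|^2\preceq n^{-1/2}\|\hat\theta-\theta_u\|^a+n^{-1}$. Hence $\hat\theta-\theta_u\preceq n^{-\alpha}$. Also $\Lambda_u^{-1}$ is bounded.

**Geometry of class B.** By (C₁), the density of $P_u$ is bounded, and it is bounded below on compact sets, uniformly in $u$. Thus, for parameters in a compact set,

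$$c\|\theta-\theta'\|\le P_u(K_\theta\triangle K_{\theta'})\le C\|\theta-\theta'\|.\tag{A4}$$

For LMS, one integrates first over $y_1$.

If $v\to-\infty$, or if $\|g\|\to\infty$ with $v$ bounded, the part of $K_\theta$ in any fixed ball has vanishing volume. Then $H(\theta)\to0$ uniformly in $u$. Compactness and (C₄) now show that $\theta_u$ is continuous in $u$, that $\lambda=\partial_vH(\theta_u)$ is bounded away from zero, and that $\Lambda_u^{-1}$ is bounded. They also give, for $v$ near $v_u$ and $\rho=\min(\|g-g_u\|,1)$,

$$H(g,v)-H(g_u,v)\le-c\rho^2+C|v-v_u|\rho .\tag{A5}$$

Let $N(g,v)$ be the number of $Y_i$ in $K_{g,v}$, and let $M(v)=\max_gN(g,v)$. Let $\hat\theta_k=(\hat g_k,\hat v_k)$ be the estimator with coverage $k$, so that $\hat\theta=\hat\theta_h$. Put

$$\delta=n^{-1/3+\epsilon},\qquad B=\{g:\|g-g_u\|\le\delta\},\qquad I=\{v:|v-v_u|\le n^{-1/2+\epsilon}\}.$$

**Lemma 1.** *In class B, the following hold w.o.p., simultaneously in $u$.*

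*(a) If $v\in I$ and $N(g,v)\ge M(v)-n^{1/3}$, then $g\in B$.*

*(b) For $g\in B$ and $v,v'\in I$,*

$$N(g,v')-N(g,v)-n\lambda(v'-v)\preceq1+(n|v'-v|)^{1/2},$$

*and the same bound holds for $M$.*

*(c) For $|k-h|\le n^{1/2}$, the estimator $\hat\theta_k$ exists, $\hat g_k\in B$, $\hat v_k$ lies in the middle half of $I$, and $M(\hat v_k)-k\preceq1$.*

*(d) Put $d_k=n\lambda(\hat v_{k+1}-\hat v_k)$. Over any $l$ consecutive indices in this range, $\sum(d_k-1)\preceq\sqrt l$.*

*Proof.* For (a), we have $N(g,v)\ge N(g_u,v)-n^{1/3}$. By (A3)–(A5),

$$c\rho^2\le Cn^{-1/2+\epsilon}\rho+Cn^{\epsilon'}\{(\rho/n)^{1/2}+1/n\}+n^{-2/3}.$$

For small $\epsilon'$ this forces $\rho\le\delta$.

For (b), the increment has mean $n\lambda(v'-v)+O(n\delta|v'-v|)$, and $n\delta|v'-v|\le(n|v'-v|)^{1/2}$ on $I$. Apply (A3). By (a), maximizing over $B$ gives the claim for $M$.

For (c), (A5) gives $\max_gH(g,v)=\gamma+\lambda(v-v_u)+O(|v-v_u|^2)$. By (A3), $M(v)/n$ differs from this by $O(n^{-1/2+\epsilon/2})$, which locates $\hat v_k$. By (b), the jumps of $M$ are $\preceq1$. Then (a) confines all minimizers to $B$, and compactness gives existence.

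Part (d) follows from (b) and (c). ∎

From now on, in class B, we replace $\hat\theta_k$ by $\theta_u$ if it is undefined or at distance more than one from $\theta_u$.

**The generalization gap.** In either class, let $\theta^\circ$ be random with $\theta^\circ-\theta_u\preceq n^{-\alpha}$. Then

$$\mathrm E_s(\mathbb P_n-\bar Q)m_{\theta^\circ}\preceq n^{-2\alpha}.\tag{A6}$$

Indeed, $\mathrm E_s(\mathbb P_n-\bar Q)m_{\theta_u}=0$. By (A3), the local supremum of $|(\mathbb P_n-P_u)(m_\theta-m_{\theta_u})|$ is $\preceq n^{-1/2-a\alpha}=n^{-2\alpha}$. Applying $\mathrm E_s$ gives the same bound with $\bar Q$ in place of $\mathbb P_n$.

**Flows.** Fix a unit vector $e$. We define a flow $\Xi_t$ on $\mathbb R^p$ that moves the parameter in the direction $e$.

- In class A, $\Xi_t(y)=(y'+tD(y'')e,\,y'')$.
- For LMS, $\Xi_t$ adds $te^\top z(y)$ to $y_1$.
- For the MVE, choose a one-parameter group of volume-preserving affine maps that moves $g$ with a velocity $c(g)$ satisfying $c(g_u)=e$. Multiply its generator by a smooth cutoff that equals one on a large ball, and let $\Xi_t$ be the resulting flow.

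In the first two cases put $c\equiv e$. Let $\xi$ be the generator of $\Xi_t$, and let $\dot f_i=\mathrm{div}(f_i\xi)$. In the first two cases this differentiates only in $y'$ or $y_1$. Then $\int\dot f_i=0$, and

$$\int m_\theta\dot f_i=e^\top\nabla_\theta H(\theta,Q_i)\quad\text{(class A)},\qquad\int m_\theta\dot f_i=c(g)^\top\nabla_gH(\theta,Q_i)\quad\text{(class B)},\tag{A7}$$

the latter for $\theta$ near $\theta_u$. The variable $s\dot f_i(Y_i)/f_i(Y_i)$ has uniformly bounded moments of all orders.

**Lemma 2.** *Let $0\le U(Y)\le n$. Suppose that, w.o.p., $U(\Xi_tY)\ge U(Y)$ for all $|t|\le t_0$, where $t_0>0$ is fixed. Then $\sum_i\mathrm E_s\int U(Y^{i\to y})\dot f_i(y)\,dy$ is negligible.*

*Proof.* The sum is the derivative at zero of $t\mapsto\mathrm E_sU(\Xi_{-t}Y)$, as is seen by differentiating the product density. The second derivative of this function is $\preceq n^3s^{-2}$. On $|t|\le t_0$, the function is at least its value at zero, up to a negligible term. Apply Taylor's formula at $t=\pm n^{-k}$ with $k$ arbitrary. ∎

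## APPENDIX B. THE BIAS OF THE PARENT ESTIMATORS

Pimentel (2014) and Shi et al. (2018) study the mean of a maximizer by perturbing the expected maximum. We perturb the data along a symmetry, and control the error through the replace-one relation between stability and the generalization gap (Bousquet & Elisseeff, 2002).

**Lemma 3.** *Let $(\kappa,\beta)=(2\alpha,1/4)$ in class A and $(\kappa,\beta)=(8/15,1/5)$ in class B. Then, for $s\ge n^{-\beta}$,*

$$\mathrm E_s\Psi(\hat\theta,\bar Q)\preceq n^{-\kappa}/s .$$

*Proof.* Let $M=\max_\theta\sum_im_\theta(Y_i)$. The maximum is over $\Theta$ in class A, and over $g$ at a fixed $v\in I$ in class B. For a maximizer $\theta^\circ$, put

$$\Gamma_i(y)=M(Y^{i\to y})-M(Y)-m_{\theta^\circ}(y)+m_{\theta^\circ}(Y_i).$$

Then $0\le\Gamma_i\le2$. Resampling $Y_i$ from $Q_i$ does not change $\mathrm E_sM$, so

$$\sum_i\mathrm E_s\int\Gamma_if_i=n\,\mathrm E_s(\mathbb P_n-\bar Q)m_{\theta^\circ}.$$

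The region where $|\dot f_i|>n^\epsilon f_i/s$ contributes negligibly to $\int|\dot f_i|$. Since $\Gamma_i\ge0$, (A6) yields

$$\frac1n\sum_i\mathrm E_s\int\Gamma_i|\dot f_i|\preceq n^{-2\alpha}/s .\tag{B1}$$

***Class A.*** We have $m_{\theta+te}(\Xi_ty)=m_\theta(y)$, and w.o.p. $\hat\theta$ stays away from the boundary of $\Theta$. So Lemma 2 applies to $U=M$. It shows that $\sum_i\mathrm E_s\int(m_{\hat\theta}+\Gamma_i)\dot f_i$ is negligible. The claim follows from (A7) and (B1).

***Class B.*** By Lemma 1(c), $\mathbb P_n(K_{\hat\theta})-\gamma\preceq1/n$. Hence (A6) proves the claim for the last coordinate of $\Psi$. For the other coordinates, define

$$F(\theta)=\frac1n\sum_i\int_{K_\theta}\dot f_i,\qquad G(\theta)=\frac1n\sum_i1\{Y_i\in K_\theta\}\int_{K_\theta}\dot f_i,\qquad F_k=F(\hat\theta_k).$$

By (A2) and (A7), on $B\times I$ the function $F$ has Lipschitz constant $\preceq1$ and size $\preceq\delta+n^{-1/2}/s$. Moreover,

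$$F_h-e^\top\nabla_gH(\hat\theta,\bar Q)\preceq\delta(\delta+n^{-1/2}/s).$$

It therefore suffices to prove that

$$\mathrm E_sF_h\preceq n^{-8/15}/s.\tag{B2}$$

Let $K_-$ and $K_+$ be the intersection and the union of the sets $K_\theta$, $\theta\in B\times I$. We call $K_+\setminus K_-$ the *shell*. For the MVE, it lies between the ellipsoids $K_{g_u,v_u\pm C\delta}$. For LMS, its sections in $y_1$ have length at most $C\delta\|z\|$.

Consequently the shell contains $\preceq n\delta$ observations. Its $Q_i$-measure is $\preceq\delta/s$, and hence w.o.p. at most $1/2$ for all $i$. Together with (A1), this gives

$$G(\theta_u)\preceq1/s,\qquad\sup_{B\times I}|G-G(\theta_u)|\preceq\delta/s^2.\tag{B3}$$

*Step 1: near maximizers are usually close together.* For $v\in I$ and $t\ge1$, let $\mathrm{diam}(v,t)$ be the diameter of $\{g\in B:N(g,v)\ge M(v)-t\}$. We show that

$$\mathrm E_s\,\mathrm{diam}(v,t)\preceq t\,n^{-2/3}.\tag{B4}$$

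The argument is an anti-concentration bound for a difference of maxima; see Belloni et al. (2024) for Gaussian bounds of this kind.

Let $B_0,B_1\subset B$ be fixed nonempty sets at distance at least $\rho\ge n^{-2/3}$. Let $M_j=\max_{g\in B_j}N(g,v)$. For an integer $k$, put $\tilde M=\max(M_0,M_1+k)$.

If $M_0=M_1+k$, let $\chi_j$ be the indicator of a set attaining $M_j$. Otherwise let $\chi_0=\chi_1$ be the indicator of a set attaining $\tilde M$. In both cases,

$$\tilde M(Y^{i\to y})-\tilde M(Y)\ge\max_{j=0,1}\{\chi_j(y)-\chi_j(Y_i)\}.$$

The left side has conditional mean zero when $y\sim Q_i$. Put $\zeta=\chi_0-\chi_1$, and write the maximum as the half-sum plus half the absolute difference. By (A6),

$$\mathrm E_s\sum_i\int|\zeta(y)-\zeta(Y_i)|\,Q_i(dy)\le n\,\mathrm E_s(\mathbb P_n-\bar Q)(\chi_0+\chi_1)\preceq n^{1/3}.$$

The function $\zeta$ is integer-valued and vanishes outside the shell, so $Q_i(\zeta\ne0)\le1/2$. Each integral on the left is therefore at least $Q_i(\zeta\ne0)$.

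By (A3), w.o.p. $\mathbb P_n\ge P_u/2-n^{-1+\epsilon}$ on all symmetric differences $K_\theta\triangle K_{\theta'}$. Applying $\mathrm E_s$ and (A4) gives $\bar Q(\zeta\neq0)\ge c\rho$ whenever $M_0=M_1+k$. Hence

$$\mathrm P(M_0-M_1=k\mid\mathcal F_s)\preceq n^{-2/3}/\rho .$$

Now cut one coordinate of $g$ into intervals of length $\rho$, and group the intervals by their index modulo 8. Suppose that two near maximizers differ in this coordinate by an amount in $[2\rho,4\rho)$. They then lie in two groups at distance at least $\rho$, and the maxima over these groups differ by at most $t$. This event has conditional probability $\preceq tn^{-2/3}/\rho$. Multiplying by $4\rho$, and summing over coordinates and dyadic $\rho\in[n^{-2/3},\delta]$, proves (B4).

*Step 2: a weighted version of (B2).* Let $L$ be a power of two in $[n^{2/5},2n^{2/5})$. Put

$$\phi(k)=L^{-2}(L-|k-h|)_+,\qquad\Phi(k)=\sum_{j<k}\phi(j).$$

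Note that $\sum_k\phi(k)=1$. Fix $v\in I$, write $M=M(v)$, and choose a maximizer $\theta^\circ=(g^\circ,v)$. If $v\in[\hat v_k,\hat v_{k+1})$ with $|k-h|\le L$, then $M=k$ and we take $g^\circ=\hat g_k$. With $\chi=m_{\theta^\circ}$,

$$\Phi(M(Y^{i\to y}))-\Phi(M)=\{\chi(y)-\chi(Y_i)\}\,\phi(M-\chi(Y_i))+O(\Gamma_i(y)/L).$$

For small $t$, the flow maps each $K_{g,v}$ with $g\in B$ to a set of the family with the same $v$. So Lemma 2 applies to $U=\Phi(M)$. Together with (B1), it gives

$$\mathrm E_s\big[\phi(M)F(\theta^\circ)-\{\phi(M)-\phi(M-1)\}G(\theta^\circ)\big]\preceq\frac{n^{-2/3}}{Ls}.$$

Multiply by $n\lambda$ and integrate over $v\in I$. The right side becomes $\preceq n^{-1/6}/(Ls)$. By Lemma 1(d), the first term on the left becomes $\sum_k\phi(k)d_kF_k$, up to an error $\preceq1/n$.

For the second term, $\phi(k)-\phi(k-1)$ equals $L^{-2}$ on $L$ consecutive indices and $-L^{-2}$ on the next $L$. By Lemma 1(d), the constant $G(\theta_u)$ therefore contributes $\preceq L^{-3/2}/s$. By (B3), the rest of $G$ contributes $\preceq\delta/(Ls^2)$. Since $s\ge n^{-1/5}$, we obtain

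$$\mathrm E_s\sum_k\phi(k)d_kF_k\preceq n^{-8/15}/s.\tag{B5}$$

*Step 3: removing the spacings $d_k$.* We use dyadic summation, as in the integration theory of Young (1936). Put $c_k=\phi(k)F_k$, so that $c_{h-L}=0$. For $l=1,2,4,\dots,L$, let

$$\mathcal K_l=\{h-L+2lj:0\le j<L/l\}.$$

Telescoping along binary expansions gives

$$\sum_kc_k(d_k-1)=\sum_l\sum_{k\in\mathcal K_l}(c_{k+l}-c_k)\sum_{j=k+l}^{k+2l-1}(d_j-1).$$

The innermost sum is $\preceq\sqrt l$. Also,

$$c_{k+l}-c_k\preceq\frac l{L^2}\Big(\delta+\frac{n^{-1/2}}s\Big)+\frac1L\Big(\frac ln+\|\hat g_{k+l}-\hat g_k\|\Big).$$

The terms not involving $\hat g$ contribute in total

$$\preceq L^{-1/2}(\delta+n^{-1/2}/s)+L^{1/2}/n\preceq n^{-8/15}/s .$$

If $|v-\hat v_k|\le l/n$, Lemma 1 shows that $N(\hat g_k,v)$ and $N(\hat g_{k+l},v)$ are both within $t_l=n^{C\epsilon}\sqrt l$ of $M(v)$. By Lemma 1(d), each $v$ lies in $\preceq1$ of these intervals as $k$ ranges over $\mathcal K_l$. Hence, by (B4),

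$$\mathrm E_s\sum_{k\in\mathcal K_l}\|\hat g_{k+l}-\hat g_k\|\preceq\frac nl\int_I\mathrm E_s\,\mathrm{diam}(v,t_l)\,dv\preceq\frac{n^{-1/6}}{\sqrt l}.$$

Each of the $O(\log n)$ levels thus contributes $\preceq n^{-1/6}/L\le n^{-17/30}$. With (B5), we conclude that

$$\mathrm E_s\sum_k\phi(k)F_k\preceq n^{-8/15}/s.\tag{B6}$$

*Step 4: removing the weights $\phi$.* Condition on $\mathcal F_s$ and on the indices and positions of the observations in the shell. The number $N_-$ of observations in $K_-$ is then a sum of independent Bernoulli variables. Its variance satisfies

$$\varsigma^2\ge\sum_{i:\,Y_i\text{ not in the shell}}Q_i(K_-)\,Q_i(K_+^c).$$

We claim that $\varsigma^2\ge cns$ w.o.p. The mean of $Q_1(K_-)Q_1(K_+^c)$ is the probability that $Y_1\in K_-$ and $\tilde Y_1\notin K_+$, where $\tilde Y_1$ is a conditionally independent copy of $Y_1$. Restrict $(W_1,\log\sigma_1)$ to a compact set of positive probability.

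Since $\delta=o(s)$, with probability at least $cs$ the point $Y_1$ lies in $K_-$, in a fixed ball, and within distance $s$ of the boundary of $K_{\theta_u}$. Given $(W_1,\sigma_1,Y_1)$, the copy is normal with mean $Y_1+O(s^2)$ and standard deviation of order $s$. So it falls outside $K_+$ with probability at least $c$. The mean is therefore at least $cs$. Chernoff's bound proves the claim, because only $\preceq n\delta$ indices are omitted and $n^{C\epsilon}n\delta=o(ns)$.

Split $N_-$ into two independent sums, each with variance at least $\varsigma^2/4$. Each has a unimodal mass function with maximum at most $C/\varsigma$. Hence the first differences of each have $\ell_1$-norm at most $C/\varsigma$. By convolution, the mass function $\varpi$ of $N_-$ satisfies

$$\|\varpi(\cdot+j)-2\varpi+\varpi(\cdot-j)\|_1\le Cj^2/\varsigma^2 .$$

Order $B\times I$ by $v$ and then lexicographically by $g$. Let $\tilde\theta_j$ be the first parameter whose set contains at least $j$ shell observations, or $\theta_u$ if there is none. These parameters are fixed by the conditioning. By Lemma 1, w.o.p. $\hat\theta_k=\tilde\theta_{k-N_-}$ for all $|k-h|\le L$.

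The oscillation of $F$ on $B\times I$ is $\preceq\delta$. So, for $0\le j\le L$,

$$\mathrm E_s(F_{h+j}-2F_h+F_{h-j})\preceq\frac{\delta L^2}{ns}\preceq n^{-8/15}/s .$$

The weights $\phi$ are symmetric about $h$ and sum to one. Thus (B6) implies (B2). ∎

## APPENDIX C. PROOFS

*Proof of Proposition 1.* Choose $t_k$ strictly decreasing to zero with $t_k\le1/2$ and $C_kt_k\le1/2$. Put $\epsilon_k=t_k-t_{k+1}$. The $j$th elementary symmetric function $e_j$ of the $\epsilon_k$ is at most $t_1\cdots t_j$, so $\sum_{j\ge1}e_jC_j\le1$. Hence $f_0=\sum_{j\ge0}(-1)^je_j\Delta^jf$ is nonnegative and integrable. Its Fourier transform is

$$\hat f_0(\omega)=\hat f(\omega)\prod_k(1+\epsilon_k\|\omega\|^2),$$

so $f_0$ is a density. Take $W\sim f_0$ and $\sigma^2=2\sum_k\epsilon_k\eta_k$, with independent standard exponential variables $\eta_k$. Then $W+\sigma Z$ has density $f$, and $\mathrm P(\sigma^2\le t)=O(t^k)$ for every $k$. ∎

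*Proof of Theorem 1.* The left side of (1) equals $\mathcal E\mathrm E\langle T_u,T_{u'}\rangle$. Fix $u,u'$, and put $s^2=1-|u^\top u'|$. The pair $(Z_iu,Z_iu')$ has the law of

$$\big((1-s^2)^{1/2}z_{0i}+sz_{1i},\ \ \mathrm{sign}(u^\top u')(1-s^2)^{1/2}z_{0i}+sz_{2i}\big),$$

where the $z_{ji}$ are independent standard normal vectors. Given all $(W_i,\sigma_i,z_{0i})$, the statistics $T_u$ and $T_{u'}$ are independent. Their conditional means have the laws of $\mathrm E_sT_u$ and $\mathrm E_sT_{u'}$. Therefore

$$\mathrm E\langle T_u,T_{u'}\rangle\le\tfrac12\big(\mathrm E\|\mathrm E_sT_u\|^2+\mathrm E\|\mathrm E_sT_{u'}\|^2\big).$$

The variable $s$ has law $\nu_q$ and is independent of $u$, and likewise of $u'$. This proves (1). In the case stated for equality, the two conditional means coincide. ∎

*Proof of Theorem 2.* *Proof of part (i).* By (A7), each coordinate of $\ell_u$ acts on a density $f$ as

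$$\ell(f)=\int b_0f+\int b_1^\top\nabla f .$$

Uniformly in $u$, the coefficients $b_0,b_1$ are bounded, or they grow at most linearly and $X$ has all moments. For any functional of this form, we claim that

$$|\!|\!|\ell|\!|\!|^2:=\int_0^1\mathrm E\,\ell(Q_1)^2\,s\,ds\le C\,\mathrm E\big[(1+\sigma_1^{-2})(b_0^2+\|b_1\|^2)(Y_1)\big].\tag{C1}$$

The $b_0$ term follows from Jensen's inequality. For a coordinate $b$ of $b_1$, condition on $(W_1,\sigma_1)$ and expand $z\mapsto b(W_1u+\sigma_1z)$ into Hermite components $\tilde b_k$ of degree $k$. By Mehler's formula, the conditional second moment of $\|\int b\nabla f_1\|$ is

$$\sigma_1^{-2}\sum_{k\ge1}k(1-s^2)^{k-1}\|\tilde b_k\|_2^2 .$$

Since $\int_0^1k(1-s^2)^{k-1}s\,ds=1/2$, (C1) follows.

We have $\mathrm E_s\psi_{u,\eta}(Y_i)=\ell_{u,\eta}(Q_i)$, where $\ell_{u,\eta}$ is obtained by convolving the coefficients of $\ell_u$ with $\mathcal N_p(0,\eta^2I)$. The convolved coefficients converge almost everywhere and are dominated. So (C1) gives

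$$\mathcal E|\!|\!|\ell_{u,\eta}-\ell_u|\!|\!|^2\to0 .\tag{C2}$$

By Theorem 1 with $n=1$ and (2), the functions $\mathcal E[w(u)\psi_{u,\eta}(xu)]$ are Cauchy in $L_2(P)$. Their means tend to zero by (C2), because $\mathrm E\ell_u(Q_1)=\ell_u(P_u)=0$.

*Proof of part (ii).* Put $T_u=\mathcal S(\hat\theta)-\mathcal S(\theta_u)$. This is bounded, and $T_u\preceq n^{-\alpha}$. In class A it equals $S(P_{n,u})-S(P_u)$. In class B the same is true w.o.p. simultaneously in $u$, by Lemma 1.

Apply Theorem 1 to $w(u)\{T_u-n^{-1}\sum_i\psi_{u,\eta}(Y_i)\}$, and let $\eta\to0$ with $n$ fixed. By (2) and (C2),

$$\mathrm E\Big\|\mathcal E[wT_u]-\frac1n\sum_i\psi^*(X_i)\Big\|^2\le C\,\mathcal E\int_0^1\mathrm E\|\mathrm E_sT_u-\ell_u(\bar Q)\|^2\,s\,ds.\tag{C3}$$

The range $s\le n^{-\beta}$ contributes at most a constant times

$$n^{C\epsilon-2\alpha-2\beta}+\frac1n\,\mathcal E\int_0^{n^{-\beta}}\mathrm E\|\ell_u(Q_1)\|^2\,s\,ds .$$

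This is $o(1/n)$, by $\alpha+\beta>1/2$, (C1) and dominated convergence.

For $s\ge n^{-\beta}$, Taylor's formula and (A2) give

$$\Psi(\hat\theta,\bar Q)-\Psi(\theta_u,\bar Q)-\Lambda_u(\hat\theta-\theta_u)\preceq n^{-2\alpha}+n^{-\alpha-1/2}s^{-2}.$$

Apply $\mathrm E_s$, use Lemma 3, and expand $\mathcal S$. We obtain

$$\mathrm E_sT_u-\ell_u(\bar Q)\preceq n^{-\kappa}s^{-1}+n^{-2\alpha}+n^{-\alpha-1/2}s^{-2}.\tag{C4}$$

This range therefore contributes to (C3) at most

$$n^{C\epsilon}\big(n^{-2\kappa}+n^{-4\alpha}+n^{-1-2(\alpha-\beta)}\big).$$

For small $\epsilon$ this is $o(1/n)$, since $\kappa>1/2$ and $\alpha>1/4\ge\beta$. The expansion follows, and the central limit theorem gives the limit law. Taking $s=1$ and expectations in (C4) also proves the bias bound stated at the end of Section 3.

*Proof of part (iii).* Given the data, $J^{-1}\sum_jw(u_j)T_{u_j}$ has mean $\mathcal E[wT_u]$. Its conditional variance has expectation at most $n^{C\epsilon-2\alpha}/J=o(1/n)$. Finally, $S_J^*(P)-S^*(P)=O_P(J^{-1/2})$. ∎

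*Proof of Theorem 3.* By equivariance, assume that $M_0=0$ and $\Sigma_1=I$. As functions of a standard normal $p$-variate sample $Y$, put

$$R=\mathrm{tr}\{A(S-\mathrm{Cov})\},\qquad R'=\mathrm{tr}\{A(\mathrm{Cov}-I)\}.$$

The statistic $R$ has mean zero at every normal law. By completeness, it is orthogonal to all square-integrable functions of the sample mean and covariance matrix.

The projection of $R$ on polynomials of degree at most two is even and symmetric in the observations. It is thus a function of the sample mean and covariance matrix, and so it vanishes. As $R$ is even, its Hermite components all have degree at least four. On the other hand, $R'$ has pure degree two.

By Mehler's formula, components of different degrees remain orthogonal after extension, and the variance of a component of degree $j$ is multiplied by $\mathcal E(u^\top u')^j$. This factor is $1/q$ for $j=2$ and at most $3/\{q(q+2)\}$ for $j\ge4$. Since $1/e-1=\mathrm ER^2/\mathrm ER'^2$, the claim follows. ∎

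*Proof of Theorem 4.* Condition (C₄) holds here. The optimal ellipsoid $K_{\theta_u}$ is a level set of a normal density, whose gradient does not vanish on the boundary. For a set $K$ of equal volume, the loss of probability is therefore at least $c\,\mathrm{vol}(K\triangle K_{\theta_u})^2$ when $K$ is close to $K_{\theta_u}$, and it is positive unless the two sets agree almost everywhere.

*Reduction.* Rescale $\hat\Sigma_2$ so that it estimates $\Sigma_2$, and replace $X$ by $X\Sigma_2^{-1/2}$. The directions become $\Omega u$, with $\Omega=I+O_P(n^{-1/4})$. Since $S$ is homogeneous of degree two, a change of variables on the sphere gives

$$\hat S=\mathcal E[\hat w(u)S(P_{n,u})],\qquad\hat w(u)=|\det\Omega|^{-1}\|\Omega^{-1}u\|^{-q-2}=1+O_P(n^{-1/4}).$$

Now $S(P_u)=\Sigma_1$ and $T_u\preceq n^{-1/3}$. Hence

$$\hat S/\mathcal E\hat w=\Sigma_1+\mathcal ET_u+o_P(n^{-1/2}),$$

and for $q\geq3$ Theorem 2 applies with $w=1$.

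The limit is determined by the affine equivariant population functional, so we may take $X=Z$. By orthogonal invariance, the covariance of the trace-free part of $\psi^*$ is determined by the variance of its $(1,2)$ entry. The corresponding variance for maximum likelihood is $1/q$.

*The influence functional.* Let $\ell$ be the $(1,2)$ entry of $\ell_u$, and let $\varphi_p$ be the standard normal density. The coordinates of $\Psi(\theta_u,Q)$ are $Q(K_{\theta_u})-\gamma$ and integrals of linear and trace-free quadratic functions against $f$ over the sphere $\|y\|=r$.

The functional $\ell$ changes sign under reflection of $y_1$ and under reflection of $y_2$. Hence it is a multiple of $\int_{\|y\|=r}y_1y_2f$. Differentiating $S(\mathcal N_p(0,\Sigma))=\Sigma$ gives the normalization $\ell(y_1y_2\varphi_p)=1$.

Take an orthonormal basis of $L_2(\varphi_p)$ consisting of solid harmonics times Laguerre polynomials. The only members $b$ with $\ell(b\varphi_p)\ne0$ are among $y_1y_2\pi_k(\|y\|^2/2)$. These have Hermite degree $2k+2$, and for them $\ell(b\varphi_p)=\pi_k(r^2/2)$. By Mehler's formula,

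$$\mathrm E\,\ell(Q_1)^2=\sum_{k\ge0}(1-s^2)^{2k+2}\pi_k(r^2/2)^2 .$$

We also have

$$\int(1-s^2)^{2k+2}\nu_q(ds)=\mathcal E(u^\top u')^{2k+2}=\frac1q\,\frac{(3/2)_k}{(q/2+1)_k}.$$

Therefore $\int\mathrm E\,\ell(Q_1)^2\,\nu_q(ds)=\tau_{p,q}/q$.

*Proof of part (i).* For $q\ge3$, the equality case of Theorem 1 and (C2) show that $\mathrm E\psi^*_{12}(X)^2=\tau_{p,q}/q$. This is finite by Theorem 2. The term $k=0$ of $\tau_{p,q}$ equals one. For $k\ge1$, the ratio $(5/2)_k/(q/2+1)_k$ is at most $5/(q+2)$, which gives the stated bound.

*Proof of part (ii).* Let $T$ be the truncated $(1,2)$ entry. It is an even function of the sample, because ties are broken by $A$ first. It agrees w.o.p. with the untruncated entry for all $u$, so it suffices to treat $T$.

For each fixed $s$, (C4) gives $n\,\mathrm E(\mathrm E_sT)^2\to\mathrm E\,\ell(Q_1)^2$. The equality case of Theorem 1 and Fatou's lemma yield

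$$\liminf_{n\to\infty}n\,\mathrm E(\mathcal ET)^2\ge\tau_{p,2}/2 .$$

By Fejér's formula (Szegő, 1975, Theorem 8.22.1), for fixed $x>0$ there are constants $c>0$ and $c'$ such that

$$\pi_k(x)^2=ck^{-1/2}\cos^2(2\sqrt{kx}-c')+O(k^{-1}).$$

Since $(3/2)_k/(2)_k$ has order $k^{-1/2}$, we get $\tau_{p,2}=\infty$. ∎

*Proof of Proposition 2.* We adapt the argument of Lopuhaä and Rousseeuw (1991) so that it is uniform in $u$. The equations $b^\top X_iu=c$, with unit vectors $b$ and $u$, have $p+q-1$ free parameters. So, almost surely, there is no $u$ for which $p+q$ of the points $X_iu$ lie on a hyperplane. By compactness, the convex hull of any $p+q$ of them contains a ball whose radius is bounded below uniformly in $u$.

After the replacement, a fixed ball still contains $h$ projected points, which bounds the minimal volume. Every admissible ellipsoid contains at least $p+q$ original points, and hence a ball of fixed radius in a bounded region. The optimal ellipsoids therefore exist and lie in a compact set of parameters that depends neither on $u$ nor on the replacements. Averaging preserves the resulting eigenvalue bounds. The matrix $\hat S$ is a positive combination of the same scatter matrices, so its condition number is bounded as well. ∎
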